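# Gaussian Process Classification with Vanishing Class Probabilities: Saturation for Every Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process classifier places a Gaussian prior on the logit of the class probability. The known optimality guarantees assume that this logit is smooth, which excludes probabilities that reach zero or one. We study the case where only the probability itself is $\alpha$-Hölder, so that the minimax excess cross-entropy risk is $n^{-\alpha/(\alpha+d)}$. We prove that the best exponent attainable by a stationary Gaussian prior is $s/(s+d)$ with $s=\min\{\alpha,3\}$, and that the usual squared exponential prior with a random bandwidth attains it adaptively. Dropping stationarity does not remove this saturation: every Gaussian prior has worst-case risk at least of order $n^{-6/(d+7)}$ on the probabilities with quadratic odds. Hence no Gaussian prior on the logit is minimax optimal for any $\alpha\ge6$, in any dimension. The cause is the logistic link. With a clipped linear link, the same squared exponential prior attains the minimax exponent for every $\alpha>0$.

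## 1 Introduction

In many applications a classifier has to report probabilities as well as labels. *Gaussian process classification* [14] is a standard tool for this purpose. It draws a score function from a Gaussian process, converts the score into a probability by the logistic function, and conditions on the data.

The frequentist theory of this method is well developed when the true logit is regular. Ghosal and Roy [8] proved consistency, and van der Vaart and van Zanten [16] obtained contraction rates. In [17] they showed that a squared exponential process with a random bandwidth is minimax optimal, up to logarithms, at every Hölder smoothness of the logit. There are also extensions to deep Gaussian processes [2].

A Hölder logit is bounded, so these rates require both labels to have probability bounded away from zero at every input. This fails as soon as some input determines its label. For other methods the restriction has been lifted. If only the probability is $\alpha$-Hölder, the minimax excess *cross-entropy* (CE) risk is of order $n^{-\alpha/(\alpha+d)}$. Deep networks attain this exponent for every $\alpha$ [3, 20], and truncated kernel logistic regression attains it for $\alpha\le1$ [18]. As far as we know, it has remained open whether Gaussian process classifiers attain it.

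We show that the answer depends on the smoothness. Near a nondegenerate zero, a smooth probability behaves like $t^2$, where $t$ is the distance to the zero set, and its logit behaves like $2\log|t|$. A model with spatial resolution $\gamma$ misses a strip of volume $\gamma$ on which the probability is of order $\gamma^2$. It therefore pays $\gamma^3$ for approximation and $\gamma^{-d}/n$ for estimation. Our results make this calculation rigorous and show that no choice of kernel avoids saturation.

*(i)* The prior of [17], without modification, attains the exponent $s/(s+d)$ with $s=\alpha\wedge3$. It is thus adaptively minimax, up to an arbitrarily small loss in the exponent, for all $\alpha\le3$. At one fixed analytic probability function, its exponent is exactly $3/(3+d)$.

*(ii)* Every stationary Gaussian prior has worst-case risk at least $cn^{-3/(3+d)}$ on a finite-dimensional family of analytic probabilities. Every Gaussian prior, stationary or not, has worst-case risk at least $cn^{-6/(d+7)}$ on the same family. The constant depends only on $d$, and the prior may be tuned to $n$.

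*(iii)* Replacing the logistic link by a clipped linear link restores the minimax exponent at every smoothness, with the same prior on the score.

Section 2 sets up the problem, and Section 3 describes the priors and links. Section 4 states the rates and relates them to earlier work. Section 5 presents the intermediate estimates, Section 6 contains all proofs, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal X:=[-1/2,1/2]^d$. We write $|\cdot|$ for the Euclidean norm of a vector and the Lebesgue measure of a set, and $B_r$ for the closed ball of radius $r$ about the origin. Integrals and norms of functions on $\mathcal X$ are taken over $\mathcal X$. The Fourier transform is $\widehat f(\omega):=\int e^{-i\langle\omega,x\rangle}f(x)\,dx$. The letters $c,C$ denote positive constants that may change from line to line.

For $p\in[0,1]$, put $p_1:=p$, $p_0:=1-p$ and $\mathrm{kl}(p,q):=\sum_yp_y\log(p_y/q_y)$. We use the standard bounds

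$$2(p-q)^2\le\mathrm{kl}(p,q),\qquad \sum_y(\sqrt{p_y}-\sqrt{q_y})^2\le \mathrm{kl}(p,q).\tag{1}$$

Let $\sigma(y):=1/(1+e^{-y})$ and

$$H(z):=e^{-z}-1+z=z^2\int_0^1(1-r)e^{-rz}\,dr .$$

Then $H(|\cdot|)$ is convex, $H(z)/z^2$ is decreasing, and $H(z)\ge(z\wedge z^2)/3$ for $z\ge0$. The function $z\mapsto\mathrm{kl}(\sigma(y),\sigma(y+z))$ and its derivative vanish at zero, and its second derivative is $\sigma'(y+z)\ge\sigma'(y)e^{-|z|}$. Consequently,

$$\mathrm{kl}(\sigma(y),\sigma(y+z))\ge\sigma'(y)H(|z|).\tag{2}$$

### 2.2 Class Probability Estimation

We observe i.i.d. pairs $D_n:=(X_i,Y_i)_{i=1}^n$, where $X_i$ is uniform on $\mathcal X$, $Y_i\in\{0,1\}$, and $P(Y_i=1\mid X_i)=\eta(X_i)$. The excess CE risk and the chi-square error of $q:\mathcal X\to(0,1)$ are

$$\mathcal E(\eta,q):=\int\mathrm{kl}(\eta(x),q(x))\,dx,\qquad \chi^2(\eta,q):=\int\frac{(\eta-q)^2}{q(1-q)}\,dx .$$

A prior $\Pi$ on scores $f$ and a link $\Psi:\mathbb R\to(0,1)$ give the posterior

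$$\Pi(df\mid D_n)\propto e^{-\Lambda_n(f)}\,\Pi(df),\qquad \Lambda_n(f):=\sum_{i=1}^n\log\frac{\eta(X_i)_{Y_i}}{\Psi(f(X_i))_{Y_i}} .$$

We measure contraction by the expected excess CE risk of a posterior draw,

$$\mathcal R_n(\Pi,\Psi;\eta):=\mathbb E\int\mathcal E(\eta,\Psi\circ f)\,\Pi(df\mid D_n).$$

### 2.3 Smooth Class Probabilities

For $\alpha>0$, let $\underline\alpha:=\lceil\alpha\rceil-1$. The class $\mathcal H^\alpha(L)$ consists of the functions $\eta:\mathbb R^d\to[0,1]$ whose partial derivatives of orders $1,\dots,\underline\alpha$ are bounded by $L$, and whose derivatives of order $\underline\alpha$ are $(\alpha-\underline\alpha)$-Hölder with constant $L$. Nothing is assumed about the sets where $\eta$ equals zero or one. Note, however, that $\eta$ must remain a smooth probability outside $\mathcal X$.

Our lower bounds use the family with *quadratic odds*,

$$\mathcal Q:=\Big\{\eta:\ \frac{\eta(x)}{1-\eta(x)}=\delta+(\langle v,x\rangle-z)^2,\ \ |v|\le1,\ |z|\le1,\ 0\le\delta\le1\Big\}.$$

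It contains the constant $1/2$. The derivatives of $t\mapsto1/(1+\delta+t^2)$ are bounded uniformly in $\delta$, so $\mathcal Q\subset\mathcal H^\alpha(L)$ for every $\alpha$ and all $L\ge L_0(\alpha,d)$.

## 3 Methodology

### 3.1 Gaussian Priors

A *Gaussian prior* is the law of a process

$$f(x)=\mu(x)+\langle k_x,g\rangle,\qquad x\in\mathcal X .$$

Here $g$ is a sequence of independent standard normal variables, and $\mu:\mathcal X\to\mathbb R$ and $k:\mathcal X\to\ell_2$ are bounded and measurable. The kernel is $K(x,y):=\langle k_x,k_y\rangle$. This covers all Gaussian processes with continuous paths and all Gaussian priors on finitely many bounded features. None of our lower bounds depends on the size of $\mu$ or $K$.

The prior is *stationary* if $K(x,y)=\int e^{i\langle\omega,x-y\rangle}\nu(d\omega)$ for a finite symmetric measure $\nu$. We require neither isotropy nor a spectral density, and the mean remains arbitrary.

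### 3.2 The Rescaled Squared Exponential Prior

Let $W$ be the centered Gaussian process on $\mathbb R^d$ with kernel $e^{-|x-y|^2}$. Let $A>0$ be independent of $W$, with $A^d$ following a fixed Gamma distribution. The prior $\Pi_{\rm SE}$ of [17] is the law of $x\mapsto W(Ax)$. It depends on neither $n$ nor $\alpha$.

### 3.3 Link Functions

Besides the logistic link $\sigma$, we consider the *clipped linear link*

$$\Psi_n(y):=(y\vee n^{-1})\wedge(1-n^{-1}).$$

For $n\ge3$, both links satisfy

$$\log\Psi\text{ and }\log(1-\Psi)\text{ are }n\text{-Lipschitz},\qquad \Psi(y)\wedge(1-\Psi(y))\ge e^{-|y|}/n .\tag{3}$$

## 4 Theoretical Results

### 4.1 Convergence Rates of the Squared Exponential Prior

We first record the benchmark. The rate is known (see, e.g., [20]), and we include the short proof for our class.

**Proposition 1.** *Let $\alpha,L>0$. Every possibly randomized estimator $\widehat\eta$ satisfies*

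$$\sup_{\eta\in\mathcal H^\alpha(L)}\mathbb E\,\mathcal E(\eta,\widehat\eta)\ge cn^{-\frac{\alpha}{\alpha+d}},$$

*where $c$ depends only on $\alpha$, $L$ and $d$.*

**Theorem 1.** *Let $\alpha,L,\xi>0$ and $s:=\alpha\wedge3$. The following statements hold for all sufficiently large $n$.*

*(i) We have*

$$\sup_{\eta\in\mathcal H^\alpha(L)}\mathcal R_n(\Pi_{\rm SE},\sigma;\eta)\le n^{-\frac s{s+d}+\xi}.$$

*The same bound holds for the stationary Gaussian prior obtained by fixing $A$ at a suitable value depending on $n$, $s$ and $\xi$.*

*(ii) For $\eta_*(x):=x_1^2/(1+x_1^2)$, we have $\mathcal R_n(\Pi_{\rm SE},\sigma;\eta_*)\ge n^{-\frac3{3+d}-\xi}$.*

Thus, with the logistic link, $\Pi_{\rm SE}$ attains the minimax exponent on all balls $\mathcal H^\alpha(L)$ if and only if $\alpha\le3$. Changing the link removes this restriction.

**Theorem 2.** *Let $\alpha,L,\xi>0$. For all sufficiently large $n$,*

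$$\sup_{\eta\in\mathcal H^\alpha(L)}\mathcal R_n(\Pi_{\rm SE},\Psi_n;\eta)\le n^{-\frac\alpha{\alpha+d}+\xi}.$$

### 4.2 Lower Bounds for All Gaussian Priors

Our main results show that changing the kernel cannot have the same effect as changing the link.

**Theorem 3.** *There are $c,n_0>0$, depending only on $d$, such that for all $n\ge n_0$ and every stationary Gaussian prior $\Pi$,*

$$\sup_{\eta\in\mathcal Q}\mathcal R_n(\Pi,\sigma;\eta)\ge cn^{-\frac3{3+d}}.$$

**Theorem 4.** *There are $c,n_0>0$, depending only on $d$, such that for all $n\ge n_0$ and every Gaussian prior $\Pi$,*

$$\sup_{\eta\in\mathcal Q}\mathcal R_n(\Pi,\sigma;\eta)\ge cn^{-\frac6{d+7}}.$$

Proposition 1 and Theorems 1 and 3 together give, for every $\alpha>0$ and $L\ge L_0(\alpha,d)$,

$$\inf_{\Pi\text{ stationary Gaussian}}\ \sup_{\eta\in\mathcal H^\alpha(L)}\mathcal R_n(\Pi,\sigma;\eta)=n^{-\frac{\alpha\wedge3}{(\alpha\wedge3)+d}+o(1)}.$$

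By Theorem 4, when $d=1$ the infimum may be taken over all Gaussian priors. In general dimension, every Gaussian prior misses the minimax rate by a power of $n$ once $\alpha>6d/(d+1)$, and in particular whenever $\alpha\ge6$.

### 4.3 Comments and Discussions

#### 4.3.1 Comments on Convergence Rates for Small Probabilities

The rates in [16, 17] concern Hölder logits. They do not apply to $\eta_*$, and they are not uniform over $\mathcal H^\alpha(L)$. Theorems 1 and 2 hold uniformly without any positivity assumption, and they concern the untruncated CE risk.

Wen, Betken and Hang [18] analyze truncated kernel logistic regression with a tuned Gaussian kernel for $\alpha\le1$. We use two devices from their analysis. The first is to raise the probabilities to the level of the approximation error before taking logarithms, as is also done in [3]. The second is a Bernstein-type bound whose constant is the logarithm of the inverse truncation level, which has antecedents in [19].

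Our setting needs two further steps. For $2<\alpha\le3$, the error of a positive smoothing kernel is too large pointwise near a zero, so we prove an integrated bound. Unlike the Hellinger bound in [9], it needs no integrability of the derivatives of the logarithm. Moreover, posterior draws under the logistic link are not truncated, so we use a separate Bernstein constant on each cell of a partition.

#### 4.3.2 Comparison with Existing Lower Bounds

Castillo [5] bounds the contraction rate of a given Gaussian prior from below, and the proof of Theorem 1(ii) follows his prior-mass method. Limitations of all Gaussian priors are known in Gaussian regression, for spatially inhomogeneous functions [1] and for compositional functions [11]. Those arguments use the linearity of the posterior mean in the data.

In classification the posterior mean is not linear. In addition, the CE loss grows only linearly in the score, so a small risk controls large errors in the logit only in $L_1$. We therefore replace Hilbert space width estimates by an $L_1$ estimate and, for stationary kernels, by a filter that nearly annihilates the process. The obstruction is also of a different kind: by Theorem 2, a Gaussian process on the probability scale has no difficulty with the same targets.

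#### 4.3.3 Scope of the Results

For $d\ge2$ and $3<\alpha\le6d/(d+1)$, we do not know whether some nonstationary kernel attains the minimax exponent. Theorems 3 and 4 concern Gaussian priors and not arbitrary mixtures of them. Some restriction of this kind is necessary, since point masses are degenerate Gaussian priors.

## 5 Error Analysis

Sections 5.1 and 5.2 treat the two links together. Put $s:=\alpha\wedge3$ if $\Psi=\sigma$ and $s:=\alpha$ if $\Psi=\Psi_n$. Fix $0<\xi<s/(d(s+d))$ and set

$$\gamma:=n^{-1/(s+d)},\qquad a:=n^\xi/\gamma,\qquad \bar a:=n^\xi a,\qquad D:=\lceil5/\xi\rceil .$$

Let $\bar J$ be the least even integer not below $n^\xi\bar a$. The prior $\Pi$ is either $\Pi_{\rm SE}$ or its version with $A=a$. We take $n$ large and $\eta\in\mathcal H^\alpha(L)$. Constants may depend on $\alpha,L,d,\xi$ and the Gamma distribution, but not on $\eta$ or $n$.

### 5.1 Bounding the Approximation Error

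**Proposition 2.** *There is a function $h$ with $\|h\|_\infty\le C\log n$ such that*

$$\chi^2(\eta,\Psi\circ h)\le C\gamma^s,\qquad \Pi\big(\|f-h\|_\infty\le n^{-2}\big)\ge\exp(-Ca^d\log^{d+1}n).$$

### 5.2 Bounding the Sample Error

Let $\mathcal P_J$ be the partition of $\mathcal X$ into $J^d$ equal cubes. Let $\mathcal F$ be the set of functions $f$ for which there are an even $J\le\bar J$ and a function $p$, polynomial of degree at most $D$ on each $Q\in\mathcal P_J$, with

$$\|f-p\|_\infty\le n^{-2},\qquad \sum_{Q\in\mathcal P_J}\sup_Q|p|\le C_0\bar J^d .$$

**Proposition 3.** *For a sufficiently large constant $C_0$, we have $\Pi(\mathcal F^c)\le Ce^{-c\bar a^d}$. Moreover, with probability at least $1-n^{-4}$,*

$$\Lambda_n(f)\ge\frac n2\,\mathcal E(\eta,\Psi\circ f)-C\bar J^d\log^2n\qquad\text{for all }f\in\mathcal F.$$

### 5.3 Error Analysis for Arbitrary Gaussian Priors

In this subsection the link is $\sigma$, the number $\gamma>0$ is sufficiently small, and constants depend only on $d$. Let $\theta=(v,z)$ be uniform on $S^{d-1}\times[-1/8,1/8]$, and put $t_\theta(x):=\langle v,x\rangle-z$. For $j=1,2$, let $\eta_{\theta,j}\in\mathcal Q$ have odds $j\gamma^2+t_\theta^2$. The two logits differ by the thin ridge

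$$u_\theta:=\log\frac{2\gamma^2+t_\theta^2}{\gamma^2+t_\theta^2}=U(t_\theta/\gamma),\qquad U(y):=\int_1^2\frac{dr}{r+y^2}.$$

The next proposition shows that a prior with small risk is nearly low-dimensional, and that its kernel must nevertheless reproduce these ridges.

**Proposition 4.** *Let $\Pi$ be a Gaussian prior with $\sup_{\eta\in\mathcal Q}\mathcal R_n(\Pi,\sigma;\eta)\le\varepsilon$, where $0<\varepsilon\le\gamma^3$. Then there are points $x_1,\dots,x_n\in\mathcal X$, a measurable set $\Omega\subset\mathcal X$, an orthogonal projection $P$ on $\ell_2$, and vectors $\beta_\theta\in\mathbb R^n$ with the following properties, where $P^\perp:=I-P$.*

*(i) $|\mathcal X\setminus\Omega|\le C\varepsilon$, $\ \operatorname{rank}P\le Cn\varepsilon$, and $\int_\Omega\|P^\perp k_x\|^2dx\le C\varepsilon$.*

*(ii) $\|P^\perp\sum_i\beta_ik_{x_i}\|\le|\beta|$ for all $\beta\in\mathbb R^n$.*

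*(iii) $\mathbb E_\theta|\beta_\theta|^2\le Cn\varepsilon$ and $\mathbb E_\theta\big\|u_\theta-\sum_i\beta_{\theta,i}K(\cdot,x_i)\big\|_1\le C\sqrt{\varepsilon/\gamma}$.*

On the other hand, no space of small dimension approximates the ridges.

**Proposition 5.** *There is $c_0>0$ such that, if $\Omega\subset\mathcal X$ satisfies $|\mathcal X\setminus\Omega|\le c_0$ and $V\subset L_1(\Omega)$ is a linear space with $\dim V\le c_0\gamma^{-(d+1)/2}$, then*

$$\mathbb E_\theta\inf_{f\in V}\|u_\theta-f\|_{L_1(\Omega)}\ge c_0\gamma .$$

## 6 Proofs

### 6.1 Proofs Related to Section 5.1

The following lemma is where the number three enters the upper bound. Its proof uses intervals on which the second derivative is nearly constant, in the manner of [6].

**Lemma 1.** *Let $0<s\le3$ and $p\in\mathcal H^s(L)$. For $y\ne0$, put $T_yp(x):=(p(x+y)+p(x-y))/2$. Then*

$$\int_{\mathcal X}\frac{(T_yp-p)^2}{T_yp+|y|^s}\,dx\le C|y|^s .$$

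*Proof.* If $s\le2$ or $|y|\ge1$, then $|T_yp-p|\le C|y|^s$ and the claim follows. Otherwise, we apply Fubini's theorem along lines parallel to $y$. It suffices to consider $0<y<1$ and $p:\mathbb R\to[0,1]$ with

$$|p''|\le M,\qquad |p''(x)-p''(x')|\le M|x-x'|^{s-2},$$

and to bound the integral of $\Phi:=(T_yp-p)^2/(T_yp+y^s)$ over a closed interval $I$ of length $\sqrt d$.

For $x\in I$, put $m:=|p''(x)|$ and $\ell:=(m/(2M))^{1/(s-2)}\le1$. If $\ell<4y$, then $|p''|\le Cy^{s-2}$ on $[x-y,x+y]$, and so $\Phi(x)\le Cy^s$.

Suppose that $\ell\ge4y$. On $[x-\ell,x+\ell]$, the function $p''$ has constant sign and $m/2\le|p''|\le3m/2$. On $I_x:=(x-\ell/4,x+\ell/4)$ we therefore have $|T_yp-p|\le my^2$. There are two cases.

- If $p''<0$, then $p\ge T_{\ell/2}p+m\ell^2/16\ge m\ell^2/16$ within distance $\ell/2$ of $x$. Hence $T_yp\ge m\ell^2/16$ on $I_x$, and $\int_{I_x}\Phi\le8my^4/\ell\le2my^3$.
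- If $p''>0$, then $T_yp\ge p+my^2/4\ge my^2/4$ and $(T_yp)''\ge m/2$ on $I_x$. Let $x_0$ minimize $T_yp$ over the closure of $I_x$. Then $T_yp(x')\ge m(y^2+(x'-x_0)^2)/4$ on $I_x$, and $\int_{I_x}\Phi\le4\pi my^3$.

Since $s\le3$, both cases give

$$\int_{I_x}\Phi\le8\pi M\ell\,y^s(y/\ell)^{3-s}\le C|I_x|\,y^s .$$

The points of $I$ with $\ell\ge4y$ form a compact set. A minimal finite cover of this set by intervals $I_x$ covers no point more than twice, so its total length is at most $2(|I|+1)$. Summing over the cover proves the lemma. ∎

*Proof of Proposition 2.* Put $\tau:=\gamma^s\ge1/n$.

*Band-limited approximation.* Fix a smooth compactly supported function $\zeta_0$ equal to one on $\mathcal X$. Fix also a real Schwartz function $\phi$ such that $\widehat\phi$ is supported in $B_1$ and equals one near zero. For a bounded function $w$ on $\mathbb R^d$, let $h:=(\zeta_0w)*(a^d\phi(a\,\cdot))$. Then $\widehat h$ is supported in $B_a$. All moments of $\phi$ of positive order vanish, so Young's inequality and Taylor's formula give, for each $r>0$,

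$$\|h\|_{L_2(\mathbb R^d)}+\|h\|_\infty\le C\sup|w|,\qquad \sup_{\mathcal X}|h-w|\le C_r\,a^{-r}\|w\|_{C^r(\mathbb R^d)} .\tag{4}$$

*The clipped link.* Take $w:=2\tau+(1-4\tau)\eta$ and $r=\alpha$. For large $n$, we get $|h-w|\le\tau$ on $\mathcal X$. Hence $\tau\le h\le1-\tau$ and $|h-\eta|\le3\tau$ there, and $\chi^2(\eta,\Psi_n\circ h)\le18\tau$.

*The logistic link.* Let $\varphi$ be the probability density proportional to $\exp(-\sqrt{1+|y|^2})$. It is even and satisfies $|\partial^j\varphi|\le C_j\varphi$ for every multi-index $j$. For $p\in\{\eta,1-\eta\}$, put $p^\gamma:=\int T_{\gamma y}p\,\varphi(y)\,dy$. Joint convexity of $(b,b')\mapsto b^2/b'$ and Lemma 1 give

$$\int\frac{(p^\gamma-p)^2}{p^\gamma+\tau}\,dx\le C\int(1\vee|y|^s)\,|\gamma y|^s\varphi(y)\,dy\le C\tau .$$

Let $q:=(\eta^\gamma+\tau)/(1+2\tau)$. Then $|q-\eta^\gamma|\le\tau$, $q\ge(\eta^\gamma+\tau)/3$ and $1-q\ge((1-\eta)^\gamma+\tau)/3$. Since $1/(q(1-q))=1/q+1/(1-q)$, we obtain $\chi^2(\eta,q)\le C\tau$.

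The logit of $q$ is

$$w:=\log(\eta^\gamma+\tau)-\log((1-\eta)^\gamma+\tau).$$

Because $p\ge0$, we have $|\partial^jp^\gamma|\le C_j\gamma^{-|j|}p^\gamma$. It follows that $\sup|w|\le C\log n$ and $\|w\|_{C^r}\le C_r\gamma^{-r}$ for integers $r\ge1$. Taking $r>1/\xi$ in (4) gives $|h-w|\le1/n$ on $\mathcal X$. As $\log\sigma$ and $\log(1-\sigma)$ are 1-Lipschitz,

$$1+\chi^2(\eta,\sigma\circ h)=\int\sum_y\frac{\eta_y^2}{\sigma(h)_y}\,dx\le e^{1/n}\big(1+\chi^2(\eta,q)\big)\le1+C\tau .$$

*Prior mass.* Let $b\in[a,2a]$. The spectral density of $W^b:=W(b\,\cdot)$ is at least $cb^{-d}$ on $B_a$. By the spectral description of the reproducing kernel Hilbert space $\mathbb H^b$ [17, Lemma 4.1] and (4), we have $\|h\|_{\mathbb H^b}^2\le Ca^d\log^2n$. The Cameron–Martin bound [10] states that

$$P(\|W^b-h\|_\infty\le\epsilon)\ge e^{-\|h\|_{\mathbb H^b}^2/2}\,P(\|W^b\|_\infty\le\epsilon).$$

By [17, Lemma 4.6], for $b\ge1$ and all $\epsilon$ below a constant,

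$$-\log P(\|W^b\|_\infty\le\epsilon)\le Cb^d\log^{d+1}(b/\epsilon).$$

We take $\epsilon=n^{-2}$ and use $P(a\le A\le2a)\ge e^{-Ca^d}$. ∎

### 6.2 Proofs Related to Section 5.2

**Lemma 2.** *Let $Z$ be a random variable with $\mathbb Ee^{-Z}\le1$ and $Z\le B$, where $B\ge1$. For independent copies $Z_1,\dots,Z_n$ and $t>0$,*

$$P\Big(\sum_iZ_i<\frac n2\,\mathbb EZ-3Bt\Big)\le e^{-t}.$$

*Proof.* Let $\lambda:=1/(3B)$. For $z\le0$, monotonicity of $H(z)/z^2$ gives $H(\lambda z)\le\lambda^2H(z)$. For $0\le z\le B$, we have $H(\lambda z)\le\lambda^2z^2/2$ and $H(z)\ge z^2/(3B)$. Thus $H(\lambda z)\le\lambda H(z)/2$ for all $z\le B$. Moreover, $\mathbb Ee^{-Z}\le1$ implies $\mathbb EH(Z)\le\mathbb EZ$. Therefore

$$\mathbb Ee^{-\lambda Z}=1-\lambda\,\mathbb EZ+\mathbb EH(\lambda Z)\le e^{-\lambda\mathbb EZ/2},$$

and Markov's inequality finishes the proof. ∎

*Proof of Proposition 3.* We use Borell's inequality [10]: the supremum of a centered Gaussian process with variances at most $v$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2v)}$.

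*Prior probability of $\mathcal F$.* We have $P(A>\bar a)\le e^{-c\bar a^d}$. Condition on $A=b\le\bar a$, and let $J\le\bar J$ be the least even integer not below $n^\xi(b\vee1)$.

Cover $\bar a\mathcal X$ by unit cubes. Outside an event of probability $C\bar a^de^{-c\bar a^{2d}}$, all derivatives of $W$ of order $D+1$ are bounded there by $\bar a^d\le n^2$. On each cube of $\mathcal P_J$, the function $f=W^b$ then differs from a Taylor polynomial by at most $Cn^2(b/J)^{D+1}\le n^{-2}$.

Next, $\sum_Q\sup_Q|f|$ is the supremum of $\sum_Q\pm f(x_Q)$ over all signs and all points $x_Q\in Q$. Its mean is at most $CJ^d$, because $b/J\le1$. The variances are at most

$$\sum_{Q,Q'}e^{-b^2|x_Q-x_{Q'}|^2}\le CJ^d\Big(\frac J{b\vee1}\Big)^d\le C\bar J^dn^{d\xi}.$$

Hence the supremum exceeds its mean by $\bar J^d$ with probability at most $\exp(-c\bar J^dn^{-d\xi})\le e^{-c\bar a^d}$. This proves the first assertion.

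*The uniform inequality.* For every $J\le\bar J$ and $Q\in\mathcal P_J$, take an $n^{-2}$-net, in the supremum norm on $Q$, of the polynomials of degree at most $D$ that are bounded by $C_0\bar J^d$ on $Q$. Altogether this gives at most $n^C$ pairs $(Q,p)$. For each pair, put

$$Z:=\mathbf 1_Q(X)\log\frac{\eta(X)_Y}{\Psi(p(X))_Y}.$$

By (3), Lemma 2 applies with $B=\sup_Q|p|+\log n$. With $t=C\log n$, all the resulting bounds hold simultaneously with probability at least $1-n^{-4}$.

Given $f\in\mathcal F$, choose on each cube of its partition a net polynomial within $2n^{-2}$ of $f$, and sum the bounds over the cubes. The corresponding values of $B$ sum to at most $C\bar J^d\log n$. By (3), passing from this piecewise polynomial to $f$ changes each of $\Lambda_n$ and $n\mathcal E$ by at most $2$. ∎

### 6.3 Proofs Related to Section 4.1

*Proof of Proposition 1.* Let $J:=\lceil n^{1/(\alpha+d)}\rceil$. On each cube of $\mathcal P_J$, let $\eta$ be either zero or a rescaled copy of a fixed nonnegative smooth bump, of height $c_1J^{-\alpha}$. For small $c_1\le1/2$, all these functions lie in $\mathcal H^\alpha(L)$.

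Changing the choice on one cube changes the law of $D_n$ by at most $nc_1J^{-\alpha-d}\le1/2$ in total variation. It changes $\sqrt\eta$ by $cJ^{-\alpha-d}$ in squared $L_2$ norm. By (1), $\mathcal E(\eta,q)\ge\|\sqrt\eta-\sqrt q\|_2^2$. Assouad's lemma [15] now gives the lower bound $cJ^d\cdot J^{-\alpha-d}$. ∎

*Proof of Theorems 1(i) and 2.* We follow the scheme of [7]. Let $h$ be as in Proposition 2. Then

$$\mathbb Ee^{\Lambda_n(h)}=(1+\chi^2(\eta,\Psi\circ h))^n\le e^{C\gamma^{-d}},$$

so $\Lambda_n(h)\le a^d$ with probability at least $1-n^{-4}$. On this event, (3) and Proposition 2 give

$$\int e^{-\Lambda_n}\,d\Pi\ge\exp(-Ca^d\log^{d+1}n).\tag{5}$$

We also have $\mathbb E\int_{\mathcal F^c}e^{-\Lambda_n}d\Pi\le\Pi(\mathcal F^c)$ and $\bar a^d=n^{d\xi}a^d$. Proposition 3 therefore implies

$$\mathbb E\,\Pi(\mathcal F^c\mid D_n)\le2n^{-4}.\tag{6}$$

Abbreviate $\mathcal E(f):=\mathcal E(\eta,\Psi\circ f)$, and let $\delta_n:=C_1\bar J^d\log^2n/n$ with $C_1$ large. On the event of Proposition 3, every $f\in\mathcal F$ with $\mathcal E(f)>\delta_n$ has $\Lambda_n(f)\ge\bar J^d$. Combining this with (5) and (6), we get

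$$\mathbb E\,\Pi(\mathcal E(f)>\delta_n\mid D_n)\le5n^{-4}.\tag{7}$$

It remains to bound the contribution of this tail. For any data, the likelihood is at most one, and by (3) it is at least $e^{-Cn\log n}$ when $\|f-h\|_\infty\le n^{-2}$. By Proposition 2 and the choice of $\xi$, the posterior thus has density at most $e^{Cn\log n}$ with respect to $\Pi$. Under $\Pi$, each $f(x)$ is standard normal. Two applications of Jensen's inequality give

$$\exp\Big(\frac14\int\|f\|_1^2\,\Pi(df\mid D_n)\Big)\le e^{Cn\log n}\iint e^{f(x)^2/4}\,dx\,\Pi(df)=\sqrt2\,e^{Cn\log n}.$$

Since $\mathcal E(f)\le\|f\|_1+\log n$, the posterior second moment of $\mathcal E(f)$ is at most $Cn\log n$. By (7) and the Cauchy–Schwarz inequality,

$$\mathcal R_n(\Pi,\Psi;\eta)\le\delta_n+C/n\le Cn^{-\frac s{s+d}+3d\xi}\log^2n .$$

As $\xi$ can be arbitrarily small, the assertions follow. ∎

*Proof of Theorem 1(ii).* We have $\eta_*\in\mathcal H^3(L_0)$, so (6) holds with $s=3$. Let $f\in\mathcal F$, with partition $\mathcal P_J$. Since $J$ is even, the slab $S:=\{x\in\mathcal X:1/(2J)<x_1<1/J\}$ lies in a single layer of cubes.

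The function $2\log t$ has positive distance in $L_1(1/2,1)$ from the polynomials of degree at most $D$. Rescale each line parallel to the first axis, and absorb the constant $2\log J$ into the polynomial. This gives

$$\frac1{|S|}\int_S|f(x)-2\log x_1|\,dx\ge c .$$

On $S$, the logit of $\eta_*$ is $2\log x_1$, and $\eta_*(1-\eta_*)\ge cJ^{-2}$. By (2) and Jensen's inequality,

$$\mathcal E(\eta_*,\sigma\circ f)\ge cJ^{-3}\ge c\bar J^{-3}\ge cn^{-\frac3{3+d}-9\xi}.$$

Together with (6), this proves the claim, because $\xi$ can be arbitrarily small. ∎

### 6.4 Proofs Related to Section 5.3

Hyperplane sections of $\mathcal X$ have bounded volume, and $z$ has a bounded density. Hence

$$\int\frac{dx}{\gamma^2+t_\theta^2}\le\frac C\gamma,\qquad \|u_\theta\|_1\le C\gamma,\qquad \sup_x\mathbb E_\theta u_\theta(x)\le C\gamma .\tag{8}$$

*Proof of Proposition 4.* Given the random design $\mathbf X:=(X_1,\dots,X_n)$, define

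$$\Sigma:=\sum_{i=1}^nk_{X_i}\otimes k_{X_i},\qquad \kappa(x):=\langle k_x,(I+\Sigma)^{-1}k_x\rangle,\qquad \Omega:=\{\kappa\le1\}.$$

Let $P$ be the spectral projection of $\Sigma$ for the eigenvalues above one. Then $\|P^\perp\Sigma P^\perp\|\le1$, which is (ii). We prove the other bounds in expectation over $\mathbf X$. Markov's inequality then yields one design for which they all hold, with larger constants.

*Step 1: the spread of the posterior.* Fix $x$ and project $g$ onto the span of $k_x,k_{X_1},\dots,k_{X_n}$. The posterior density of this finite-dimensional vector is proportional to $e^{-G}$, where

$$G(g):=\frac12\|g\|^2+\sum_i\big(\log(1+e^{f(X_i)})-Y_if(X_i)\big).$$

The Hessian of $G$ lies between $I$ and $I+\Sigma$.

Suppose that $\kappa(x)>0$, and put $e:=(I+\Sigma)^{-1}k_x/\kappa(x)$. Moving $g$ by $te$ changes $f(x)$ by $t$, and $\langle e,(I+\Sigma)e\rangle=1/\kappa(x)$. Conditionally on a line in direction $e$, the negative log-density of $f(x)$ therefore has second derivative at most $1/\kappa(x)$. Expanding at the mode and integrating shows that this density is at most $(2\pi\kappa(x))^{-1/2}$. It follows that

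$$\Pi\big(|f(x)|\ge\sqrt{\kappa(x)}/2\ \big|\ D_n\big)\ge1/2 .$$

We apply this with $\eta\equiv1/2$ and use (2) to obtain

$$\mathbb E\int(\kappa\wedge1)\,dx\le C\varepsilon .\tag{9}$$

Since $\|P^\perp k_x\|^2\le2\kappa(x)$, this proves the first and third bounds in (i).

For the rank, let $\Sigma_+:=\Sigma+k_{X_{n+1}}\otimes k_{X_{n+1}}$, where $X_{n+1}$ is an independent uniform point. Monotonicity of eigenvalues, exchangeability and the Sherman–Morrison formula give

$$\mathbb E\operatorname{rank}P\le2\,\mathbb E\operatorname{tr}\big(\Sigma_+(I+\Sigma_+)^{-1}\big)=2(n+1)\,\mathbb E\int\frac\kappa{1+\kappa}\,dx\le Cn\varepsilon .$$

*Step 2: the error of the logit.* Let $\eta=\eta_{\theta,j}$, with logit $f_\eta$. Its odds are bounded on $\mathcal X$, so $\eta(1-\eta)\ge c(\gamma^2+t_\theta^2)$. Split $\mathcal X$ according to whether $|f-f_\eta|>1$. By (2), (8) and the Cauchy–Schwarz inequality,

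$$\|f-f_\eta\|_1\le C\gamma^{-2}\mathcal E(\eta,\sigma\circ f)+C\sqrt{\mathcal E(\eta,\sigma\circ f)/\gamma}.$$

Let $F_\eta(x):=\mathbb E[\int f(x)\,\Pi(df\mid D_n)\mid\mathbf X]$ be the posterior mean, averaged over labels drawn from $\eta$. Jensen's inequality and $\varepsilon\le\gamma^3$ give

$$\mathbb E\|F_\eta-f_\eta\|_1\le C\sqrt{\varepsilon/\gamma}.\tag{10}$$

*Step 3: the representation of $F_\eta$.* Put $\bar q_i:=\int\sigma(f(X_i))\,\Pi(df\mid D_n)$. Since $\int\nabla G\,e^{-G}=0$, the posterior mean of $g$ is $\sum_i(Y_i-\bar q_i)k_{X_i}$. Thus

$$F_\eta=\mu+\sum_i\beta^\eta_iK(\cdot,X_i),\qquad \beta_i^\eta:=\mathbb E[\eta(X_i)-\bar q_i\mid\mathbf X].\tag{11}$$

*Step 4: the size of the coefficients.* Write $\mathcal R_m:=\mathcal R_m(\Pi,\sigma;\eta)$. Condition on $D_{n-1}$ and $X_n=x$. Let $\Pi':=\Pi(\cdot\mid D_{n-1})$ and $\widehat q:=\int\sigma(f(x))\,d\Pi'$, and let $\Pi^y$ be the posterior after also observing $Y_n=y$. By Bayes' formula,

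$$\Pi'=\sum_y\widehat q_y\,\Pi^y .\tag{12}$$

In particular, $(\eta(x)\wedge(1-\eta(x)))\,\Pi'\le\sum_y\eta(x)_y\Pi^y$. Integrating the excess risk against both sides and taking expectations gives

$$\mathcal R_{n-1}\int\big(\eta\wedge(1-\eta)\big)\,dx\le\mathcal R_n .$$

The integral is at least $c\int t_\theta^2\ge c/12$, so $\mathcal R_{n-1}\le C\varepsilon$.

Now let $Z_y:=\int(\eta(x)-\sigma(f(x)))^2\,d\Pi^y\in[0,1]$. We use the inequality $p\le2q+2(\sqrt p-\sqrt q)^2$, followed by (12), (1) and convexity of $\mathrm{kl}$. This yields

$$\sum_y\eta(x)_yZ_y\le2\sum_y\widehat q_yZ_y+2\,\mathrm{kl}(\eta(x),\widehat q)\le3\int\mathrm{kl}\big(\eta(x),\sigma(f(x))\big)\,d\Pi' .$$

By Jensen's inequality and exchangeability, $\mathbb E|\beta^\eta|^2\le3n\mathcal R_{n-1}\le Cn\varepsilon$.

Finally, set $\beta_\theta:=\beta^{\eta_{\theta,2}}-\beta^{\eta_{\theta,1}}$. The mean $\mu$ cancels in (11), and (iii) follows from the last bound and (10). ∎

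Next we construct test functions for the ridges. They are windowed ridgelets [4]. Let $\zeta$ be smooth and radial, with $\mathbf 1_{B_{1/5}}\le\zeta\le\mathbf 1_{B_{1/4}}$, and define

$$\psi_\theta(x):=\zeta(x)\int_1^2\cos\big(r\,t_\theta(x)/\gamma\big)\,dr .$$

Then $|\psi_\theta|\le1$.

**Lemma 3.** *There is $c_1>0$ such that the following statements hold for all sufficiently small $\gamma$.*

*(i) $\int\psi_\theta u_\theta\ge c_1\gamma$ for every $\theta$.*

*(ii) $\int_{\mathbb R^d}|\widehat\psi_\theta|\le C$ for every $\theta$, and $\mathbb E_\theta|\widehat\psi_\theta(\omega)|\le C\gamma^d$ for every $\omega$.*

*(iii) $\mathbb E_\theta(\int\psi_\theta f)^2\le C\gamma^{d+1}\|f\|_2^2$ for every $f\in L_2(\mathcal X)$.*

*Proof.* (i) Let $R(t)$ be the integral of $\zeta$ over the hyperplane $\langle v,x\rangle=t$. It does not depend on $v$, it is bounded and uniformly continuous, and it is at least $c$ on $[-1/8,1/8]$. As $\gamma\to0$, uniformly in $\theta$,

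$$\frac1\gamma\int\psi_\theta u_\theta=\int_{\mathbb R}R(z+\gamma y)\,U(y)\int_1^2\cos(ry)\,dr\,dy\ \longrightarrow\ R(z)\int_1^2\widehat U(r)\,dr .$$

The function $U$ is a positive mixture of Cauchy densities, so $\widehat U>0$.

(ii) Let $r$ be uniform on $\{1\le|r|\le2\}$. Then

$$\widehat\psi_\theta(\omega)=\mathbb E_r\big[e^{-irz/\gamma}\,\widehat\zeta(\omega-rv/\gamma)\big].$$

Both claims follow because $\widehat\zeta$ is integrable and the random vector $rv/\gamma$ has a density bounded by $C\gamma^d$.

(iii) We have $\int\psi_\theta f=\mathbb E_r[e^{-irz/\gamma}\,\widehat{\zeta f}(-rv/\gamma)]$. Plancherel's identity in $z$ gives

$$\mathbb E_z\Big(\int\psi_\theta f\Big)^2\le C\gamma\,\mathbb E_r\big|\widehat{\zeta f}(-rv/\gamma)\big|^2 .$$

Now average over $v$, and use the same density bound and Plancherel's identity on $\mathbb R^d$. ∎

*Proof of Proposition 5.* Let $m:=\dim V$. Enlarging $V$ if necessary, we may assume $m\ge1$. Lewis's theorem [12] states that an $m$-dimensional subspace of $L_1$ has a basis $\mathbf e=(e_1,\dots,e_m)$ with

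$$\int_\Omega\frac{e_ie_j}{|\mathbf e|}\,dx=\delta_{ij},$$

where $0/0:=0$. In particular, $\int_\Omega|\mathbf e|=m$. If $f=\langle\mathbf w,\mathbf e\rangle\in V$, then $\mathbf w=\int_\Omega f\,\mathbf e/|\mathbf e|$, and so $|\mathbf w|\le\|f\|_{L_1(\Omega)}$.

For $M\ge1$, let $\Omega':=\{x\in\Omega:|\mathbf e(x)|\le Mm\}$. Then $|\mathcal X\setminus\Omega'|\le c_0+1/M$. Applying Lemma 3(iii) to each coordinate gives

$$\mathbb E_\theta\Big|\int_{\Omega'}\psi_\theta\,\mathbf e\Big|^2\le C\gamma^{d+1}\int_{\Omega'}|\mathbf e|^2\le CMm^2\gamma^{d+1}\le CMc_0^2 .$$

Let $\Delta_\theta$ be the distance from $u_\theta$ to $V$ in $L_1(\Omega)$. By (8), a best approximant has norm at most $2\|u_\theta\|_1\le C\gamma$. Therefore

$$\int_{\Omega'}\psi_\theta u_\theta\le\Delta_\theta+C\gamma\Big|\int_{\Omega'}\psi_\theta\,\mathbf e\Big| .$$

Taking expectations and using Lemma 3(i) and (8), we obtain

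$$\mathbb E_\theta\Delta_\theta\ge\gamma\big(c_1-C(c_0+1/M)-C\sqrt M\,c_0\big).$$

It remains to choose $M$ large and then $c_0$ small. ∎

### 6.5 Proofs Related to Section 4.2

In both proofs we assume, for a contradiction, that $\sup_{\eta\in\mathcal Q}\mathcal R_n(\Pi,\sigma;\eta)\le\varepsilon:=\lambda\gamma^3$, where $\lambda\in(0,1)$ is a small constant depending only on $d$. We use the objects from Proposition 4. The constants $C$ do not depend on $\lambda$.

*Proof of Theorem 3.* Let $\gamma:=n^{-1/(3+d)}$, so that $n\varepsilon\gamma^d=\lambda$.

*Construction of a prediction filter.* Let $\Omega_0:=\Omega\cap B_{1/16}$, which has measure at least $c$ for large $n$. Put $S:=n\int_{\Omega_0}k_x\otimes k_x\,dx$. The operator $S(I+S)^{-1}$ is bounded above by both $I$ and $S$. Hence, by Proposition 4(i),

$$n\int_{\Omega_0}\langle k_x,(I+S)^{-1}k_x\rangle\,dx=\operatorname{tr}\big(S(I+S)^{-1}\big)\le\operatorname{rank}P+\operatorname{tr}(P^\perp SP^\perp)\le Cn\varepsilon .$$

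Choose $x_0\in\Omega_0$ at which the integrand is at most $C\varepsilon$, and define

$$e:=(I+S)^{-1}k_{x_0},\qquad \rho(y):=n\langle k_{x_0+y},e\rangle\,\mathbf 1_{\Omega_0}(x_0+y).$$

The function $\rho$ is real, bounded and supported in $B_{1/8}$. By construction,

$$e=k_{x_0}-\int\rho(y)\,k_{x_0+y}\,dy,\qquad \|e\|^2+\frac1n\|\rho\|_2^2=\langle e,(I+S)e\rangle\le C\varepsilon .$$

Stationarity gives $\|e\|^2=\int|1-\widehat\rho|^2d\nu$. By Plancherel's identity,

$$\int|\widehat\rho|^2\,d\omega+n\int|1-\widehat\rho|^2\,d\nu\le Cn\varepsilon .\tag{13}$$

*Choice of the ridge.* Define

$$Z_\theta:=\int|\widehat\psi_\theta|\,|\widehat\rho|^2\,d\omega+n\int|\widehat\psi_\theta|\,|1-\widehat\rho|^2\,d\nu .$$

By (13) and Lemma 3(ii), $\mathbb E_\theta Z_\theta\le Cn\varepsilon\gamma^d=C\lambda$. Put $F_\theta:=\sum_i\beta_{\theta,i}K(\cdot,x_i)$. By Markov's inequality and Proposition 4(iii), there is a $\theta$ with

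$$Z_\theta\le C\lambda,\qquad |\beta_\theta|^2\le Cn\varepsilon,\qquad \|u_\theta-F_\theta\|_1\le C\sqrt\lambda\,\gamma .\tag{14}$$

*The filtered test function.* With $\check\rho(y):=\rho(-y)$, let

$$b:=\psi_\theta-\rho*\psi_\theta-\check\rho*\psi_\theta+\rho*\check\rho*\psi_\theta .$$

Then $b$ is supported in $B_{1/2}\subset\mathcal X$, and $\widehat b=|1-\widehat\rho|^2\,\widehat\psi_\theta$. Fourier inversion, the Cauchy–Schwarz inequality and Lemma 3(ii) give

$$\|b-\psi_\theta\|_\infty\le\int\big(2|\widehat\rho|+|\widehat\rho|^2\big)|\widehat\psi_\theta|\,d\omega\le C\big(\sqrt{Z_\theta}+Z_\theta\big)\le C\sqrt\lambda .$$

Moreover, for every $x\in\mathcal X$,

$$\Big|\int b(y)K(y,x)\,dy\Big|\le\int|\widehat b|\,d\nu\le Z_\theta/n .$$

It follows that $|\int bF_\theta|\le Z_\theta|\beta_\theta|/\sqrt n\le C\sqrt\varepsilon\le C\sqrt\lambda\,\gamma$. Combining these bounds with Lemma 3(i), (8) and (14), we find

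$$c_1\gamma\le\int\psi_\theta u_\theta=\int(\psi_\theta-b)u_\theta+\int b\,(u_\theta-F_\theta)+\int bF_\theta\le C\sqrt\lambda\,\gamma .$$

This is impossible for small $\lambda$. ∎

*Proof of Theorem 4.* Let $\gamma:=n^{-2/(d+7)}$, so that $n\varepsilon=\lambda\gamma^{-(d+1)/2}$. By Proposition 4(i), the operator

$$T:=\int_\Omega P^\perp k_x\otimes P^\perp k_x\,dx$$

has trace at most $C\varepsilon$. Let $P'$ be its spectral projection for the eigenvalues above $1/n$. Then $P'P=0$ and $\operatorname{rank}P'\le Cn\varepsilon$. Hence the space

$$V:=\{x\mapsto\langle k_x,e\rangle:\ e\in\operatorname{ran}(P+P')\}\subset L_1(\Omega)$$

has dimension at most $C\lambda\gamma^{-(d+1)/2}$.

Let $e_\theta:=(I-P-P')\sum_i\beta_{\theta,i}k_{x_i}$. The function $\sum_i\beta_{\theta,i}K(\cdot,x_i)$ differs from an element of $V$ by $x\mapsto\langle k_x,e_\theta\rangle$. By the definition of $P'$ and Proposition 4(ii),

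$$\int_\Omega\langle k_x,e_\theta\rangle^2dx=\langle e_\theta,Te_\theta\rangle\le\frac{\|e_\theta\|^2}n\le\frac{|\beta_\theta|^2}n .$$

Proposition 4(iii) now yields

$$\mathbb E_\theta\inf_{f\in V}\|u_\theta-f\|_{L_1(\Omega)}\le C\sqrt{\varepsilon/\gamma}+C\sqrt\varepsilon\le C\sqrt\lambda\,\gamma .$$

Since $|\mathcal X\setminus\Omega|\le C\varepsilon$, this contradicts Proposition 5 for small $\lambda$ and large $n$. ∎

## 7 Conclusion

We have determined the contraction exponent of Gaussian process classification with stationary kernels when the class probability is Hölder smooth and may vanish. With the logistic link, the minimax exponent is attainable exactly up to smoothness three, and the standard squared exponential prior attains it adaptively in that range. Every other Gaussian prior also saturates, at a smoothness below six. A clipped linear link, which is essentially the binary case of sparsemax [13], removes the saturation. The exact threshold for nonstationary kernels in dimension $d\ge2$ lies between $3$ and $6d/(d+1)$ and remains to be found.
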